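\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\def\var{\mathop{\rm var}\nolimits}
\def\cov{\mathop{\rm cov}\nolimits}
\def\Normal{\mathop{\rm Normal}\nolimits}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\to}}
\newcommand{\QED}{\begin{flushright}{\it Q.E.D.}\end{flushright}}

\begin{document}

\title{A Product of Mean One and the Asymptotic Distribution of the Detailed Balance Convergence Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The output of a Markov Chain Monte Carlo (MCMC) sampler on a finite space can be assessed by comparing the frequency of each state with its unnormalized target probability. Cosma and Asgharian (2008) summarize this comparison in one statistic, and deduce from the Markov chain Central Limit Theorem that it converges in distribution to a weighted sum of chi-square variables. We give a short direct proof. We write down a product whose expectation is exactly one, and expand its logarithm to second order. The error is uniformly small over all sample paths, so the limiting characteristic function can be read off at once. No central limit theorem, law of large numbers, mixing estimate or eigenvalue perturbation is used. The proof covers every irreducible finite chain and every initial distribution, and it also gives convergence of all moments of the statistic.
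\end{abstract}

\begin{center}
1. INTRODUCTION
\end{center}

Suppose that a distribution $\pi$ on a finite set is known up to a normalizing constant. MCMC methods, such as the algorithm of Hastings (1970), simulate a Markov chain with stationary distribution $\pi$, and leave the user to decide whether the run was long enough. Cowles and Carlin (1996) survey the diagnostics available for this decision. The one proposed by Cosma and Asgharian (2008) divides the observed frequency of each state by its unnormalized probability and monitors a scaled variance $V_n$ of these ratios. Their main result, Theorem 2 of their article, states that the centred and scaled ratios are asymptotically normal, and that $V_n$ converges to a weighted sum of independent $\chi^2_{(1)}$ variables. Asgharian, Lysy, and Partovi Nia (2019) study a related statistic for Bayesian clustering.

The difficulty of the theorem lies in the asymptotic normality of the frequencies, for which Cosma and Asgharian quote the Markov chain Central Limit Theorem (Jones 2004). Three proofs of that result are standard for finite chains. The regenerative proof (Doeblin 1938) cuts the path into a random number of independent excursions. The spectral proof (Nagaev 1957) follows the leading eigenvalue of a perturbed transition matrix. The martingale proof (Gordin 1969, Gordin and Lif\v{s}ic 1978) solves Poisson's equation and then applies the martingale Central Limit Theorem and the ergodic theorem. The last is the simplest that we know; Sethuraman and Varadhan (2005) give a concise account for finite chains, and it remains the route to normality in the recent work of Brown, Rosenthal, and Zhou (2026).

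Our aim is a proof that stays short when none of these tools is taken for granted. It rests on the identity
\[
\E \prod_{t=1}^n \frac{v(X_{t+1})}{Pv(X_t)}=1,
\]
where $P$ is the transition matrix. For positive $v$, this identity underlies the large deviation bounds of Donsker and Varadhan (1975). We choose a complex $v$ close to $1$ for which the product is, on every path, nearly a constant multiple of the exponential that defines the characteristic function. Comparing that exponential with a product of mean one is the device of McLeish (1974), and correcting $v$ order by order is the perturbed test function method (Papanicolaou, Stroock, and Varadhan 1977). The ingredients are thus classical; our contribution is to combine them so that no probabilistic estimate remains to be made.

Section 2 collects the few facts that are needed. Section 3 defines the statistic and proves the theorem. Section 4 draws two further consequences from the proof, and Section 5 compares it with the closest earlier arguments and notes its limitations.

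\begin{center}
2. PRELIMINARIES
\end{center}

Throughout, $X=\{X_t,\ t=1,2,\ldots\}$ is an irreducible Markov chain on a set $S$ of $m<\infty$ states, with transition matrix $P=(p_{xy})$, stationary distribution $\pi$, and arbitrary initial distribution. Irreducibility makes every $\pi_x$ positive. Functions on $S$ are identified with column vectors, so that $Pu(x)=\sum_y p_{xy}u(y)$. Products, powers and logarithms of functions are taken pointwise. We write $\pi(u)=\pi'u$, $D=\mathrm{diag}(\pi)$ and $\Pi=\one\pi'$, where $\one$ is the vector of ones and a prime denotes transposition.

\begin{definition}
The chain satisfies detailed balance if the matrix $DP=(\pi_xp_{xy})$ is symmetric.
\end{definition}

The following lemma introduces the fundamental matrix of Kemeny and Snell (1960).

\begin{lemma}[Poisson's equation]\label{poisson}
The inverse $F=(I-P+\Pi)^{-1}$ exists. For every function $u$, the function $g=Fu$ satisfies $\pi(g)=\pi(u)$ and $g-Pg=u-\pi(u)$.
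\end{lemma}

\noindent\textbf{proof:}
Suppose that $(I-P+\Pi)g=u$. Multiplying by $\pi'$ gives $\pi(g)=\pi(u)$, and hence $g-Pg=u-\pi(u)$. If $u=0$ and $g$ is real, then $g=Pg$, so the chain cannot leave the set where $g$ is largest. By irreducibility $g$ is constant, and $\pi(g)=0$ forces $g=0$. The matrix is therefore invertible.
\QED

If $X$ is also aperiodic, then $(P-\Pi)^k=P^k-\Pi\to0$ (Norris 1997, Theorem 1.8.3), and the geometric series gives
\begin{equation}\label{series}
F=I+\sum_{k=1}^{\infty}(P^k-\Pi).
\end{equation}
We use (\ref{series}) only to match our covariance formula with that of Cosma and Asgharian. The proof of convergence quotes only the following facts about weak convergence (Billingsley 1995, Section 29).

\begin{theorem}[Continuity and mapping theorems]\label{levy}
Let $Y,Y_1,Y_2,\ldots$ be random vectors in $\mathbb{R}^m$. If $\E e^{\ii a'Y_n}\to\E e^{\ii a'Y}$ for all $a\in\mathbb{R}^m$, then $Y_n\tod Y$, and $\phi(Y_n)\tod\phi(Y)$ for every continuous $\phi:\mathbb{R}^m\to\mathbb{R}^d$.
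\end{theorem}

\begin{center}
3. THE CONVERGENCE STATISTIC AND ITS LIMIT
\end{center}

Write $\pi_x=e^{-E_x}/Z$, where the energies $E_x$ are known and $Z$ is the normalizing constant. The statistic of Cosma and Asgharian is
\[
V_n=\frac nm\sum_{x\in S}(f_x-\bar f)^2,
\]
where
\[
\hat\pi_x=\frac1n\sum_{t=1}^n\mathbb{I}(X_t=x),\qquad
f_x=\frac{\hat\pi_x}{e^{-E_x}},\qquad
\bar f=\frac1m\sum_{x\in S}f_x .
\]
Following them, put
\[
W_n=\sqrt n\,(\hat\pi-\pi),\qquad
\bA=I-\frac1m\one\one',\qquad
\bC=\frac{1}{Z\sqrt m}\,\bA D^{-1}.
\]
Since $\bA D^{-1}\pi=\bA\one=0$, we have $\bC W_n=\sqrt{n/m}\,\bA f$, and so
\begin{equation}\label{quadratic}
V_n=\{\bC W_n\}'\{\bC W_n\}.
\end{equation}
Finally, define the symmetric matrix
\begin{equation}\label{Sigma}
\Sigma=DF+F'D-D-\pi\pi'.
\end{equation}
Cosma and Asgharian work with aperiodic chains in detailed balance. For these, every $DP^k$ is symmetric, and (\ref{series}) turns (\ref{Sigma}) into their covariance matrix,
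\begin{equation}\label{theirs}
\Sigma(x,y)=\pi_x\mathbb{I}(x=y)-\pi_x\pi_y+2\pi_x\sum_{k=1}^{\infty}\big\{P^k(x,y)-\pi_y\big\}.
\end{equation}

\begin{flushleft}
3.1 Asymptotic distribution
\end{flushleft}

The next statement contains their theorem. It does not assume stationarity, aperiodicity or detailed balance.

\begin{theorem}\label{main}
Let $X$ be an irreducible finite Markov chain with any initial distribution. Then $\Sigma$ is nonnegative definite and, as $n\to\infty$,
\[
W_n\tod\Normal(\mathbf 0,\Sigma),\qquad
\bC W_n\tod\Normal(\mathbf 0,\bC\Sigma\bC'),\qquad
V_n\tod\sum_{j=1}^m\lambda_j\xi_j^2 .
\]
Here $\lambda_1,\ldots,\lambda_m$ are the eigenvalues of $\bC\Sigma\bC'$, and the $\xi_j$ are independent standard normal variables.
\end{theorem}

\noindent\textbf{proof:}
Fix $a\in\mathbb{R}^m$ and let $h=a-\pi(a)$, so that $a'W_n=n^{-1/2}\sum_{t=1}^nh(X_t)$. Set
\[
g=Fa,\qquad q=g^2-(Pg)^2,\qquad w=Fq,\qquad \sigma^2=\pi(q).
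\]
By Lemma~\ref{poisson},
\begin{equation}\label{two}
g-Pg=h,\qquad w-Pw=q-\sigma^2 .
\end{equation}
For complex $z$, let
\[
v=1+zg+\tfrac12z^2w,\qquad\text{so that}\qquad Pv=1+zPg+\tfrac12z^2Pw .
\]
When $|z|$ is small, both functions lie within $\frac12$ of $1$. The expansion $\log(1+s)=s-\frac12s^2+O(|s|^3)$ and (\ref{two}) then give
\begin{align}
\log v-\log Pv&=z(g-Pg)+\tfrac12z^2(w-Pw-q)+O(|z|^3)\nonumber\\
&=zh-\tfrac12z^2\sigma^2+O(|z|^3),\label{log}
\end{align}
uniformly on the finite set $S$. Consider the product
\begin{equation}\label{product}
L_n=\prod_{t=1}^n\frac{v(X_{t+1})}{Pv(X_t)}
=\frac{v(X_{n+1})}{v(X_1)}\prod_{t=1}^n\frac{v(X_t)}{Pv(X_t)} .
\end{equation}
In the first form, the $t$th factor has conditional mean one given $X_1,\ldots,X_t$, so $\E L_n=1$. In the second form, the leading ratio is $\exp\{O(|z|)\}$ and the other factors are given by (\ref{log}). Hence
\begin{equation}\label{key}
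\E\exp\Big\{z\sum_{t=1}^nh(X_t)+R_n\Big\}=e^{nz^2\sigma^2/2},
\qquad |R_n|\le c\,\big(|z|+n|z|^3\big),
\end{equation}
where the bound holds on every path and $c$ depends only on $P$ and $a$. Taking $z=\ii/\sqrt n$ with $n$ large, we obtain
\[
\big|\E e^{\ii a'W_n}-e^{-\sigma^2/2}\big|
=\big|\E\big\{e^{\ii a'W_n}(1-e^{R_n})\big\}\big|
\le e^{2c/\sqrt n}-1\to0 .
\]

It remains to identify the limits. Since $(Pg)^2\le P(g^2)$ and $\pi'P=\pi'$, we have $\sigma^2\ge0$. Since $q=2hg-h^2$ and $\pi(g)=\pi(a)$,
\[
\sigma^2=2\pi(ag)-\pi(a^2)-\pi(a)^2=a'\Sigma a .
\]
As $a$ was arbitrary, $\Sigma$ is nonnegative definite, and Theorem~\ref{levy} gives the limits of $W_n$ and $\bC W_n$. Write $\bC\Sigma\bC'=U\Lambda U'$, with $U$ orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_m)$. Then $Y=U\Lambda^{1/2}\xi$ has distribution $\Normal(\mathbf 0,\bC\Sigma\bC')$, so (\ref{quadratic}) and Theorem~\ref{levy} give $V_n\tod Y'Y=\sum_j\lambda_j\xi_j^2$.
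\QED

\begin{example}\label{twostate}
Let $S=\{1,2\}$, with $p_{12},p_{21}\in(0,1)$, and put $\rho=1-p_{12}-p_{21}$. Then $P^k-\Pi=\rho^k(I-\Pi)$, and (\ref{theirs}) gives $\Sigma(1,1)=\pi_1\pi_2(1+\rho)/(1-\rho)$. Therefore
\[
V_n=\frac n4(f_1-f_2)^2=\frac{W_n(1)^2}{(2Z\pi_1\pi_2)^2}
\ \tod\ \frac{1+\rho}{4Z^2\pi_1\pi_2(1-\rho)}\,\xi_1^2 .
\]
\end{example}

The example also settles a point of notation. The display in which Cosma and Asgharian define $\bC$ goes on to equate it with its own diagonal part. That equality is a slip, and the theorem must be read with the full matrix, as above. Indeed, for $p_{12}=p_{21}=\frac12$ and $Z=1$ the limit in Example~\ref{twostate} is $\xi_1^2$, whereas the diagonal part would give $\xi_1^2/4$.

\begin{flushleft}
3.2 Interpretation
\end{flushleft}

For small real $z$, the numbers $p_{xy}v(y)/Pv(x)$ are the transition probabilities of a second chain, and $L_n$ is its likelihood ratio with respect to $X$. The identity $\E L_n=1$ says that the path probabilities of this chain add up to one. The term $zg$ in $v$ is chosen to make the linear part of $\log L_n$ the sum that we wish to study. With that term alone, the quadratic part would be the random quantity $-\frac12z^2\sum_tq(X_t)$, and a law of large numbers would be needed to control it. The term $\frac12z^2w$ replaces $q$ by its mean at every state, before any sum is formed.

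\begin{center}
4. APPLICATIONS
\end{center}

The two results below are by-products of the proof and are not needed for Theorem~\ref{main}.

\begin{flushleft}
4.1 Application 1: moments of the statistic
\end{flushleft}

Cosma and Asgharian calibrate their test by the mean and variance of the limiting distribution. We show that these are also the limits of the mean and variance of $V_n$. Take $z=1/\sqrt n$ in (\ref{key}). Now $R_n$ is real, so for large $n$
\[
\big|\log\E e^{a'W_n}-\tfrac12a'\Sigma a\big|\le 2c/\sqrt n .
\]
Letting $a$ range over the coordinate vectors and their negatives shows that $\sup_n\E e^{|W_n(x)|}<\infty$ for each $x\in S$. Every polynomial in $W_n$ is therefore bounded in $L^2$, hence uniformly integrable, and its expectation converges to the corresponding expectation under $\Normal(\mathbf 0,\Sigma)$. Thus all moments of $V_n$ converge. In particular, for any initial distribution,
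\[
\cov(W_n)\to\Sigma,\qquad
\E V_n\to\sum_{j=1}^m\lambda_j,\qquad
\var(V_n)\to2\sum_{j=1}^m\lambda_j^2 .
\]

\begin{flushleft}
4.2 Application 2: number of terms in the limit
\end{flushleft}

Suppose that $X$ is aperiodic and satisfies detailed balance. We show that exactly $m-1$ of the $\lambda_j$ are positive. In the notation of the proof,
\[
a'\Sigma a=\sum_{x\in S}\pi_x\big\{P(g^2)(x)-Pg(x)^2\big\}
\]
is an average of conditional variances. If it vanishes, then for each $x$ the function $g$ is constant on $\{y:p_{xy}>0\}$. By detailed balance, $p_{yx}>0$ implies $p_{xy}>0$, so $g$ takes the same value at both ends of any path of length two. Since $P^{2k}\to\Pi$, any two states are joined by a path of even length. Thus $g$ is constant, $h=0$, and $a$ is constant. Conversely, a constant $a$ gives $h=q=0$ and $a'\Sigma a=0$.

It follows that $b'\bC\Sigma\bC'b=0$ if and only if $\bC'b$ is constant, that is, $\bA b$ is a multiple of $\pi$. The entries of $\bA b$ sum to zero, so this happens if and only if $\bA b=0$, that is, $b$ is constant. Hence $\bC\Sigma\bC'$ has rank $m-1$.

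\begin{center}
5. CONCLUSION
\end{center}

The asymptotic distribution of $V_n$ follows from two applications of the fundamental matrix, one Taylor expansion, and one product of mean one. The Markov property enters only through $\E L_n=1$. Since the remainder in (\ref{key}) is bounded on every path, no separate argument is needed for a nonstationary start, a periodic chain, or a singular covariance matrix.

Two earlier arguments are close to ours. The martingale proof, as presented by Sethuraman and Varadhan (2005), starts from the first equation in (\ref{two}). It splits the sum into a martingale and a boundary term, proves convergence of the averaged conditional variances by the ergodic theorem, and quotes the martingale Central Limit Theorem. If that theorem is proved in turn by the method of McLeish (1974), one needs a product of mean one and an expansion of the logarithm, as we do, and also a limiting argument to remove a random quadratic term from under the expectation. In our proof the single definition $w=Fq$ takes the place of both the ergodic theorem and this limiting argument. A second Poisson equation appears in the work of Delyon, Juditsky, and Liptser (2004) on moderate deviations, where it serves to estimate a sum of conditional variances. Here it cancels the corresponding fluctuation identically.

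The spectral proof (Nagaev 1957) solves the eigenvalue problem $e^{zh}Pv=\kappa v$ exactly. Kontoyiannis and Meyn (2003, 2005) develop this as the multiplicative Poisson equation, and obtain ordinary Poisson equations by differentiating it. That route requires the leading eigenvalue and its eigenvector to be constructed and shown to vary smoothly with $z$, after which their derivatives are computed. Equation (\ref{log}) amounts to this last computation alone: an explicit quadratic polynomial solves the problem up to $O(|z|^3)$, and $n$ such errors are negligible when $|z|=n^{-1/2}$.

The simplicity has a price. Our uniform remainder depends on $g$ and $w$ being bounded, which is automatic on a finite space, whereas the martingale method handles square-integrable solutions on general spaces. The spectral method, for its part, yields Edgeworth expansions and local limit theorems, which (\ref{key}) does not. Finally, the constant $c$ depends on $F$ and can be large for a slowly mixing sampler, so the theorem does not by itself tell a practitioner how long to run the chain.

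\begin{center}
REFERENCES
\end{center}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Asgharian, M., Lysy, M., and Partovi Nia, V. (2019), ``A convergence diagnostic for Bayesian clustering,'' arXiv:1712.02750.
\item Billingsley, P. (1995), \textit{Probability and Measure}, 3rd ed., New York: Wiley.
\item Brown, A., Rosenthal, J. S., and Zhou, Q. (2026), ``Markov chain CLTs: resolving open problems,'' arXiv:2609.07819.
\item Cosma, I. A., and Asgharian, M. (2008), ``Principle of detailed balance and convergence assessment of Markov Chain Monte Carlo methods and simulated annealing,'' arXiv:0807.3151.
\item Cowles, M. K., and Carlin, B. P. (1996), ``Markov chain Monte Carlo convergence diagnostics: a comparative review,'' \textit{Journal of the American Statistical Association}, 91, 883--904.
\item Delyon, B., Juditsky, A., and Liptser, R. (2004), ``Moderate deviation principle for exponentially ergodic Markov chain,'' arXiv:math/0405152.
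\item Doeblin, W. (1938), ``Sur deux probl\`emes de M. Kolmogoroff concernant les cha\^{\i}nes d\'enombrables,'' \textit{Bulletin de la Soci\'et\'e Math\'ematique de France}, 66, 210--220.
\item Donsker, M. D., and Varadhan, S. R. S. (1975), ``Asymptotic evaluation of certain Markov process expectations for large time, I,'' \textit{Communications on Pure and Applied Mathematics}, 28, 1--47.
\item Gordin, M. I. (1969), ``The central limit theorem for stationary processes,'' \textit{Soviet Mathematics Doklady}, 10, 1174--1176.
\item Gordin, M. I., and Lif\v{s}ic, B. A. (1978), ``The central limit theorem for stationary Markov processes,'' \textit{Soviet Mathematics Doklady}, 19, 392--394.
\item Hastings, W. K. (1970), ``Monte Carlo sampling methods using Markov chains and their applications,'' \textit{Biometrika}, 57, 97--109.
\item Jones, G. L. (2004), ``On the Markov chain central limit theorem,'' \textit{Probability Surveys}, 1, 299--320.
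\item Kemeny, J. G., and Snell, J. L. (1960), \textit{Finite Markov Chains}, Princeton: Van Nostrand.
\item Kontoyiannis, I., and Meyn, S. P. (2003), ``Spectral theory and limit theorems for geometrically ergodic Markov processes,'' \textit{Annals of Applied Probability}, 13, 304--362.
\item Kontoyiannis, I., and Meyn, S. P. (2005), ``Large deviations asymptotics and the spectral theory of multiplicatively regular Markov processes,'' \textit{Electronic Journal of Probability}, 10, 61--123.
\item McLeish, D. L. (1974), ``Dependent central limit theorems and invariance principles,'' \textit{Annals of Probability}, 2, 620--628.
\item Nagaev, S. V. (1957), ``Some limit theorems for stationary Markov chains,'' \textit{Theory of Probability and Its Applications}, 2, 378--406.
\item Norris, J. R. (1997), \textit{Markov Chains}, Cambridge: Cambridge University Press.
\item Papanicolaou, G. C., Stroock, D., and Varadhan, S. R. S. (1977), ``Martingale approach to some limit theorems,'' in \textit{Papers from the Duke Turbulence Conference}, Duke University Mathematics Series III.
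\item Sethuraman, S., and Varadhan, S. R. S. (2005), ``A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains,'' \textit{Electronic Journal of Probability}, 10, 1221--1235.
\end{list}

\end{document}
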